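# The Depth of Durable Superstitions in Simple Games

Claude

*Autonomous unpublished manuscript*

**Abstract:** How far from the equilibrium path must a false belief lie in order to survive rational learning? We answer this question in the steady-state model of Fudenberg and Levine, for every relative rate at which agents become patient and long-lived. The games are generic games of perfect information in which no player moves twice on a path. Priors are independent across nodes, are comparable to Dirichlet priors, and may differ within a population. Let $R$ be the ratio of the lifetime $T$ to the planning horizon. Suppose $R$ is negligible relative to the $(k-1)$-fold logarithm of $T$, and at least of the order of its $k$-fold logarithm. Then the outcomes that some priors make stable are exactly those of "$k$-confirmed equilibria," in which play is optimal fewer than $k$ deviations from the path and self-confirming at $k$ deviations. Subgame-confirmed equilibrium and backward induction are the two ends of this hierarchy. Without discounting, backward induction prevails in the limit, but the lifetime needed to eliminate a superstition can be a tower of exponentials, whose height we determine.

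## 1. Introduction

A false belief lasts only if few people test it. Fudenberg and Levine [2006] showed that patient Bayesians may leave untested a belief about play two steps off the equilibrium path, because those who could test it get the move too rarely. Their agents live for $T$ periods and have discount factor $\delta$, and $T$ tends to infinity before $\delta$ tends to one. The associated solution concept is subgame-confirmed equilibrium.

At the other extreme, Fudenberg and He [2026b] show that learning selects the backward induction outcome when the planning horizon remains a fixed fraction of the lifetime. They also give an example in which this fails once the lifetime exceeds the horizon by a logarithmic factor. So the number of steps that protects a superstition depends on how patience compares with longevity. This paper determines that number at every rate.

Write $R$ for the lifetime divided by the planning horizon, so that $R$ is of order $\max\{1,(1-\delta)T\}$. We consider generic simple games, and independent priors with densities comparable to Dirichlet densities. Each population may contain finitely many priors. Our main theorem identifies exactly the outcomes that are limits of steady states for some such priors.

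| Growth of $R$ | Stable outcomes |
|---|---|
| $\log T\lesssim R\ll T$ | 1-confirmed, that is, subgame-confirmed |
| $\log\log T\lesssim R\ll\log T$ | 2-confirmed |
| $\log\log\log T\lesssim R\ll\log\log T$ | 3-confirmed |
| and so on | and so on |
| $R\ll$ every iterated logarithm of $T$ | backward induction |

The table has no gaps: every sequence with $\delta\to1$ and $T\to\infty$ has a subsequence in one of its rows. Any two rows make different predictions in some game. The characterization needs no restriction on moves by Nature along the path, or on mixing off it.

The reason for the logarithms is as follows. An agent who expects $H$ moves within his horizon tries an inferior action about $\log H$ times, provided it could conceivably be better than his best action. These experiments supply the next player's opportunities to move. So a node one deviation from the path is reached about $\log T$ times per lifetime, a node two deviations away about $\log\log T$ times, and so forth. Only a fraction $1/R$ of these visits falls within a planning horizon. The cascade stops at the first depth where the number of visits per horizon stays bounded. Players at that depth learn what their own actions yield, but they can remain wrong about the alternatives.

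Most of the work goes into proving the $\log H$ estimate up to a constant factor. The agent has a finite life and does not know how often he will move, so his policy is not given by Gittins indices. His environment is endogenous, so the estimate must be uniform. We must also show that agents who abandon the best action after bad luck are too few to keep the cascade going.

The same estimates measure how long superstitions last when there is no discounting at all. Take an outcome that is $k$-confirmed but not $(k+1)$-confirmed. The longest lifetime at which priors of a given strength can sustain it is a tower of $k$ exponentials, with a power of that strength on top.

## 2. Two Examples

*Example 2.1: The Long Centipede Game*

Players $1,\dots,k+2$ move in turn. Each may **drop**, which ends the game, or **pass**. If everyone passes, everyone gets 1. Otherwise the player who drops gets $1/2$ and the others get 0. Under backward induction everyone passes.

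Suppose, however, that player $k+1$ wrongly expects the last player to drop. Then he drops, and it is a correct response for all of his predecessors to drop. The outcome in which player 1 drops rests on one false belief, about a node $k+1$ deviations from the path.

*Example 2.2: The Hammurabi Game*

This game is due to Fudenberg and Levine [2006]. A suspect may **exit**, which gives both players 0, or commit a **crime** worth $B_1$ to him. After a crime an accuser tells the **truth**, or tells a **lie** worth $B_2$ to him. The person he names is thrown in the river and drowns with probability $p\in(0,1)$, whether guilty or not. If that person survives, the accuser loses $P$. The suspect loses $P$ only if he is named and drowns. Assume $0<B_1,B_2<pP$.

Backward induction gives **crime** and **lie**. Crime is deterred if accusers believe that the innocent never drown.

## 3. Simple Games

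A *simple game* is a finite game of perfect information in which no player moves more than once on any path. Nature may move any number of times, with fixed and strictly positive probabilities. A *decision node* is one where a player other than Nature moves. We normalize payoffs to lie in $[0,1]$.

The actions at node $x$ are $A(x)$, and action $a$ leads to node $xa$. A *profile* $\pi$ gives a probability $\pi(x,a)$ to each action at each decision node. Together with Nature's probabilities, it determines the probability $r_\pi(x)$ of reaching $x$, and an *outcome*, which is a distribution over the terminal nodes $Z$. Distances are in the sup norm.

At a decision node $x$, let $v_\pi(x,a)$ be the mover's expected payoff when play continues from $xa$ according to $\pi$. Let $\underline u(x,a)$ and $\bar u(x,a)$ be his lowest and highest terminal payoffs following $a$.

## 4. $k$-Confirmed Equilibrium

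The *depth* of a node under $\pi$ is the number of zero-probability actions on the path leading to it.

**Definition 4.1:** A profile $\pi$ is *$k$-confirmed* if, whenever $x$ is a decision node and $\pi(x,a)>0$,

(a) $v_\pi(x,a)\ge v_\pi(x,b)$ for all $b\neq a$, if $x$ has depth less than $k$;

(b) $v_\pi(x,a)\ge\underline u(x,b)$ for all $b\ne a$, if $x$ has depth $k$.

It is *strictly* $k$-confirmed if these inequalities are strict and, in case (a), also $v_\pi(x,a)\ne\bar u(x,b)$. The set of $k$-confirmed outcomes is $\mathcal C_k$.

Condition (b) says that $a$ is a best response to some belief that is correct about the consequences of $a$ itself. Thus in a simple game the 0-confirmed profiles are the self-confirming equilibria of Fudenberg and Levine [1993a], with Nature's probabilities treated as unknown. The 1-confirmed profiles are the Nash equilibria that are self-confirming in each subgame one step off the path, which are the subgame-confirmed equilibria. Grading perfection by the number of deviations is an idea of Kalai and Neme [1992], who impose Nash play at the last level as well.

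The sets $\mathcal C_k$ decrease in $k$. Once $k$ is at least the length of the game, they equal the set $\mathcal C_\infty$ of subgame-perfect outcomes.

To define genericity, let $V(x,a)$ be the finite set that consists of the following payoffs of the mover at $x$ in the subgame starting at $xa$: his terminal payoffs, his expected payoffs from pure profiles, and his lowest and highest expected payoffs from 0-confirmed profiles.

**Definition 4.2:** A simple game is *generic* if $V(x,a)\cap V(x,b)=\emptyset$ for every decision node $x$ and all $a\ne b$.

**Lemma 4.3:** *For a given tree and given probabilities for Nature, almost all payoffs are generic. In a generic game, for $1\le k<\infty$, the set $\mathcal C_k$ is finite and each of its elements is the outcome of a strictly $k$-confirmed profile.*

The proof is in Appendix B. Backward induction shows that a generic game has a unique subgame-perfect equilibrium.

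## 5. Rational Steady-State Learning

We use the model of Fudenberg and Levine [1993b], [2006], and allow $\delta=1$.

*The Agent's Decision Problem:* An agent plays the game in a fixed role in periods $1,\dots,T$ of his life, and sees the terminal node each time. He believes that he faces fixed but unknown action probabilities at the nodes of the other players and of Nature. He maximizes the expected sum of his payoffs, discounted by $\delta\in(0,1]$. An *optimal policy* assigns to each private history a pure strategy that solves his Bellman equation. Ties may be broken in any way.

Fix an arbitrary $\bar\alpha\ge1$ for the rest of the paper.

**Definition 5.1:** A prior is *$\Lambda$-regular* if it is independent across nodes and has the form $\psi\,dD$, where $D$ is a product of Dirichlet distributions with parameters in $[1,\bar\alpha]$, and $\psi$ is continuous and positive with $\max\psi\le\Lambda\min\psi$. It is *regular* if this holds for some $\Lambda$.

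Regular priors are non-doctrinaire, and $\Lambda$ measures how strongly they can favor one hypothesis over another. After any history, the posterior is within a factor $\Lambda$ of the posterior derived from $D$.

*Steady States:* Each role has a unit mass of agents, with mass $1/T$ of each age, and agents are matched at random every period. As in footnote 13 of Fudenberg and Levine [2006], a population may be divided into finitely many types, each with its own prior and optimal policy.

Let $F(\pi)(x,a)$ be the share of the population moving at $x$ that plans to play $a$ there, when everyone's past observations were generated by $\pi$. Since nobody moves twice on a path, these shares determine the distribution of play. A *steady state* is a fixed point of $F$. One exists because $F$ is a polynomial map.

*Rates:* The *planning horizon* is $h=\sum_{t=0}^{T-1}\delta^t$. It is of order $\min\{T,1/(1-\delta)\}$, so $h\to\infty$ exactly when $\delta\to1$ and $T\to\infty$. Define

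$$R=T/h,\qquad \ell_0(t)=t,\qquad \ell_{j+1}(t)=\log(1+\ell_j(t)),\qquad L_j=\ell_j(T)/R .$$

Then $h=L_0\ge L_1\ge L_2\ge\cdots$.

**Definition 5.2:** A sequence $(\delta_n,T_n)$ has *order* $k\ge1$ if $L_{k-1}\to\infty$ and $L_k$ is bounded. It has order $\infty$ if $L_j\to\infty$ for every $j$.

If $h\to\infty$ and the order is not $\infty$, take the least $k$ for which $L_k\not\to\infty$. Some subsequence then has order $k$.

**Definition 5.3:** An outcome is *stable* along $(\delta_n,T_n)$ if there are regular priors and type shares, not depending on $n$, and corresponding steady states whose outcomes have it as an accumulation point.

## 6. Stability in Simple Games

Our main result is the following classification.

**Theorem 6.1:** *In a generic simple game, the set of outcomes that are stable along a sequence of order $k\in\{1,2,\dots,\infty\}$ is exactly $\mathcal C_k$.*

It follows from two quantitative results, which do not assume genericity. They are proved in Section 7.

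**Theorem 6.2:** *Fix a simple game and $1\le k<\infty$. Let $\pi^n$ be steady states for $(\delta_n,T_n)$ and $\Lambda_n$-regular priors. If $L_{k-1}\to\infty$ and $\log\Lambda_n/\log L_{k-1}\to0$, then every accumulation point of their outcomes lies in $\mathcal C_k$.*

**Theorem 6.3:** *Let $\hat\pi$ be a strictly $k$-confirmed profile of a simple game, with $1\le k<\infty$. There is a constant $C$, and for each $B\ge2$ there are finitely many types with $B^C$-regular priors, such that the following holds. Whenever $L_{k-1}\ge C$ and $L_k\le B$, and for any optimal policies, there is a steady state whose outcome is within $C(\log h)/h$ of the outcome of $\hat\pi$. If $\hat\pi$ is pure, one type per population is enough.*

*Proof of Theorem 6.1:* Stable outcomes lie in $\mathcal C_k$ by Theorem 6.2. When $k=\infty$, apply that theorem with the length of the game in place of $k$. In that case $\mathcal C_\infty$ is a singleton and steady states exist, so we are done. When $k$ is finite, Lemma 4.3 and Theorem 6.3, with $B$ an upper bound for $L_k$, show that each element of $\mathcal C_k$ is stable. ∎

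The classification gives the exact rate condition for backward induction.

**Corollary 6.4:** *Along a sequence with $h\to\infty$, the backward induction outcome is the only stable outcome of every generic simple game if and only if $R/\ell_j(T)\to0$ for every $j$.*

*Proof:* The condition says that the order is $\infty$, so it is sufficient. If it fails, some subsequence has finite order $k$. Consider Example 2.1. The game is generic, since $V(x,\textbf{drop})=\{1/2\}$ and $V(x,\textbf{pass})\subseteq\{0,1\}$. The profile in which only the last player passes is $k$-confirmed: players $1,\dots,k$ are optimizing, and player $k+1$ has depth $k$ and satisfies (b). So its outcome is stable. ∎

When $\delta=1$ we have $R=1$, so fixed regular priors lead to backward induction as $T\to\infty$. The next result says how long lives must be.

**Theorem 6.5:** *Let $\delta=1$. In a generic simple game, let $o\in\mathcal C_k\setminus\mathcal C_{k+1}$ with $k\ge1$, and let $\xi>0$ be less than the distance from $o$ to $\mathcal C_{k+1}$. Let $T^*(\Lambda)$ be the supremum of the lifetimes at which some $\Lambda$-regular priors admit a steady state with outcome within $\xi$ of $o$. There are $c,C>0$ such that, for all large $\Lambda$,*

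$$\Lambda^{c}\le\ell_k(T^*(\Lambda))\le\Lambda^{C}.$$

*Proof:* For the lower bound, apply Lemma 4.3 and Theorem 6.3 with $B^C=\Lambda$. Take the largest integer $T$ with $\ell_k(T)\le B$. Since $\ell_k$ is 1-Lipschitz, $h\ge L_{k-1}\ge\ell_k(T)\ge B-1$. So for large $\Lambda$ the theorem gives a steady state within $\xi$ of $o$.

If the upper bound failed, there would be $\Lambda_n\ge2$ and steady states within $\xi$ of $o$ with $\ell_k(T_n)>\Lambda_n^{\,n}$. By Theorem 6.2, with $k+1$ in place of $k$, their outcomes would accumulate in $\mathcal C_{k+1}$. This contradicts the choice of $\xi$. ∎

*Example 2.1 Continued:* In a $(k+1)$-confirmed profile the last player must pass and all the others must optimize, so everyone passes. Hence the outcome in which player 1 drops lies in $\mathcal C_k\setminus\mathcal C_{k+1}$. With four players, for instance, it is stable if $1-\delta=(\log\log T)/T$, and it is not stable if $1-\delta=o((\log\log T)/T)$. Without discounting it can last for lifetimes doubly exponential in a power of $\Lambda$. Each additional player adds an exponential.

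*Example 2.2 Continued:* The Hammurabi game is generic provided $B_2\ne(1-p)P$. The no-crime outcome is 1-confirmed. It is not 2-confirmed, since an optimizing accuser lies. So along a sequence with $h\to\infty$, it is stable exactly when $(1-\delta)T/\log T$ does not tend to zero.

## 7. Proof of Theorems 6.2 and 6.3

We first study one agent at one node. Lemma 7.1 draws two conclusions from optimality under his own beliefs, and Lemma 7.2 carries the second over to the true distribution. Lemmas 7.3 to 7.6 then count his experiments. The theorems follow by applying these counts down the tree. The purely statistical facts are in Appendix A.

The letters $C$ and $c$ denote positive constants that may change from line to line. They may depend on the game, on $\bar\alpha$, on a target profile $\hat\pi$, and on accuracy parameters $\eta,\xi\in(0,1)$. They never depend on $\delta$, $T$, $\Lambda$, the prevailing profile, or the way ties are broken.

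Fix a decision node $x$, an agent who moves there, and a profile $\pi$ that generates his observations. It need not be a steady state. Drop $x$ and $\pi$ from the notation, writing $A$, $r$, $v_a$, $\underline u_a$, $\bar u_a$ and $v^*=\max_av_a$. The expected numbers of visits per lifetime and per horizon are

$$N=rT,\qquad H=rh=N/R .$$

Let $\mathcal F_t$ be the agent's history through period $t$. Let $I_t$ indicate a visit to $x$ in period $t$, let $n_t=I_1+\dots+I_t$, and let $a_t$ be the action he plans at $x$ in period $t$. The true law is $\mathbb P$, with expectation $\mathbb E$. Put $f_b=T^{-1}\sum_t\mathbb P(a_t=b)$. Since $I_t$ is independent of $\mathcal F_{t-1}$, the expected number of times he uses $b$ is $Nf_b$.

Under $\mathbb P$ we may draw in advance, for each action, an i.i.d. list of the outcomes of its successive uses. Let $\mathcal O$ be the $\sigma$-field generated by these lists. It is independent of the moves at the ancestors of $x$.

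Call the ancestors and descendants of $x$ *relevant*. None of them belongs to the agent. His posterior stays independent across nodes, and what he sees at relevant nodes depends on his strategy only through its action at $x$. By backward induction on age, his value function is therefore a sum of one term for each of his nodes and a term that he cannot affect. The term for $x$ is the value of the *one-node problem*, in which he observes the relevant nodes and maximizes the discounted payoffs collected on visits to $x$. Hence $a_t$ always solves the Bellman equation of that problem, conditional on $I_t=1$.

Observations at other nodes serve at most to break ties, so we treat them as a randomizing device. Let $\mathbb Q$ be the law under which the probabilities at relevant nodes are drawn from the prior, while the other players and Nature behave elsewhere as under $\mathbb P$. Under $\mathbb Q$, the agent's conduct at $x$ is optimal in the one-node problem after every history. In the lemmas below, only the prior on relevant nodes needs to be $\Lambda$-regular.

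Under $\mathbb Q$ the values of the actions are random. We write them as $\tilde v_a$, with maximum $\tilde v^*$. Let $\mathbb Q_t=\mathbb Q(\cdot\mid\mathcal F_{t-1})$, and let

$$W_t=\mathbb E^{\mathbb Q}\Big[\sum_{t<s\le T}\delta^{s-t}I_s\ \Big|\ \mathcal F_{t-1},\,I_t=1\Big]$$

be the discounted number of further visits that the agent expects.

**Lemma 7.1:** *(a) If $\mathbb Q_t(\tilde v_a-\tilde v_b<\eta)<\eta/(2+W_t)$ for some $a$, then $a_t\ne b$.*

*(b) Let $H\ge2$ and $\lambda\in\mathbb R$. If $1+W_t\le H^3$ and $\mathbb Q_t(\tilde v_b>\lambda)\le H^{-4}$, then*

$$\mathbb E^{\mathbb Q}\Big[\mathbf 1\{\tilde v^*\ge\lambda+\eta\}\sum_{t\le s\le T}\delta^{s-t}I_s\mathbf 1\{a_s=b\}\ \Big|\ \mathcal F_{t-1},\,I_t=1\Big]\le C(\log H)^{2/3}.$$

*Proof:* In this proof $E$ is expectation under $\mathbb Q$ given $\mathcal F_{t-1}$ and $I_t=1$. Number the visits from now on by $j=1,2,\dots$. Let $w_j$ be the discount weight of visit $j$, or zero if it does not occur. Then $1=w_1\ge w_2\ge\cdots$ and $E\sum_jw_j=1+W_t$. The weights are independent of the parameters following $x$.

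Let $a^j$ be the action used at visit $j$. Put $U=\sum_jw_j\mathbf 1\{a^j=b\}$ and $\Delta_a=\tilde v^*-\tilde v_a\ge0$. The agent minimizes the loss $E\sum_jw_j\Delta_{a^j}$.

Consider a rival policy. It spends $j_0\ge0$ visits on a trial, whose outcomes determine a substitute action $a$, possibly $b$ itself. It then runs a copy of the agent's policy $j_0$ visits late: at visit $j_0+j$ it does what the copy does at visit $j$. The copy is shown the real moves at the ancestors of $x$ up to visit $j$, and the outcomes of visits $j_0+1,\dots,j_0+j-1$. It is not shown the trial.

There is one exception. If $a\ne b$, then whenever the copy calls for $b$, the rival plays $a$, ignores the result, and shows the copy an artificial outcome of $b$. All artificial outcomes are generated from a single draw, from the post-trial posterior, of the parameters following $b$.

Given the trial, the parameters following $b$ are independent of all the others. Exchanging them for the draw therefore leaves the joint law unchanged, and when the exchange is made the rival's later payoffs do not depend on the originals. So we may compute the rival's expected payoff as if the copy were an ordinary run of the agent's policy, independent of the trial given the parameters.

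Let $\Theta$ be the expected undiscounted sum of the losses $\Delta$ over a complete trial. Since $w_{j_0+j}\le w_j$, the rival's loss is at most $\Theta+E\sum_jw_j\Delta_{a^j}-E[U(\tilde v_a-\tilde v_b)]$. Optimality gives

$$E[U(\tilde v_a-\tilde v_b)]\le\Theta. \tag{7.1}$$

For (a), use no trial and the given $a$, so that $\Theta=0$. Let $\varepsilon=\mathbb Q_t(\tilde v_a-\tilde v_b<\eta)$. If $a_t=b$, the current visit contributes at least $\eta-2\varepsilon$ to the left side of (7.1), and later visits contribute at least $-W_t\varepsilon$. The sum is positive, a contradiction.

For (b), let $K=\lceil C\log H\rceil$ with $C$ large, and let $J=\lceil K^{2/3}\rceil$. The trial uses each action $J$ times, and then uses the action $a'$ with the best sample mean $K$ more times. If the mean of those $K$ payoffs is at least $\lambda+\eta/2$, set $a=a'$. Otherwise set $a=b$. Whatever the parameters, the expectation of $\Delta_{a'}$ is at most $|A|/\sqrt J$. Thus $\Theta\le|A|(J+K/\sqrt J)\le CK^{2/3}$.

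Let $g$ be the expectation of $\tilde v_a-\tilde v_b$ given the parameters. Always $g\ge-1$. Suppose $\tilde v_b\le\lambda$. Then $\tilde v_a-\tilde v_b$ is negative only if an action worth less than $\lambda$ passes the test, which by Hoeffding's inequality has probability at most $H^{-3}$. If also $\tilde v^*\ge\lambda+\eta$, then by the inequalities of Markov and Hoeffding there is probability at least $1/2$ that $a'$ is worth at least $\lambda+3\eta/4$ and passes. Hence

$$g\ge\tfrac\eta4\,\mathbf 1\{\tilde v^*\ge\lambda+\eta\}-H^{-3}-2\cdot\mathbf 1\{\tilde v_b>\lambda\}.$$

The left side of (7.1) is $E[Ug]$, and the expectation of $U$ given the parameters following $x$ is at most $H^3$. Therefore $\frac\eta4E[U\mathbf 1\{\tilde v^*\ge\lambda+\eta\}]\le\Theta+3$. ∎

It matters that the exponent in (b) is below one. Passing to the true law will cost a factor of about $\log\log H$, and the total must remain $O(\log H)$.

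For $r>0$ put $t_0=\lceil1/r\rceil$, so that $1\le rt_0\le2$. Given $\lambda$ and $\eta$, call a period $t>t_0$ *stale* if

$$I_t=1,\qquad 1+W_t\le H^3,\qquad \mathbb Q_t(\tilde v_{a_t}>\lambda)\le H^{-4}.$$

In a stale period the agent uses an action that he is nearly sure is worth at most $\lambda$. Define

$$q_t=\mathbb Q_t(\tilde v^*\ge\lambda+\eta),\qquad e_t=q_t\mathbf 1\{t\text{ is stale}\},\qquad S_t=\sum_{s\le t}e_s .$$

**Lemma 7.2:** *Let $H\ge2$, let $\tau$ be a stopping time with $t_0\le\tau\le T$, and put $m=\mathbb E[n_\tau\mid\mathcal O]$. There is an $\mathcal O$-measurable $\Psi\ge0$ with $\mathbb E\Psi\le2$ such that*

$$\mathbb E[S_\tau\mid\mathcal O]\le C(\log H)^{2/3}\Big(\log\big[\Lambda(2+m)(1+\Psi)\big]+\frac mH\Big).$$

*Proof:* Let $G_t=\mathbb E^{\mathbb Q}[\sum_{t<s\le T}\delta^{s-t-1}e_s\mid\mathcal F_t]$. In this expectation $q_s$ may be replaced by the indicator of $\tilde v^*\ge\lambda+\eta$. For each $b$, apply Lemma 7.1(b) at the first stale period after $t$ in which $b$ is used. Summing over $b$ shows that $G_t\le\rho$ after every history, where $\rho=C(\log H)^{2/3}\ge1$.

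Since $e^z\le1+2z$ on $[0,1]$, we have $(\rho+G_t)\exp(e_t/4\rho)\le\rho+G_t+e_t$. Given $\mathcal F_{t-1}$, the $\mathbb Q$-expectation of the right side is at most

$$\rho+G_{t-1}+(1-\delta)\rho\le(\rho+G_{t-1})\exp(1-\delta).$$

So $(\rho+G_t)\exp(S_t/4\rho-(1-\delta)t)$ is a $\mathbb Q$-supermartingale. As $S_{t_0}=0$, the variable $\Phi=\exp(S_\tau/4\rho-(1-\delta)\tau)$ satisfies $\mathbb E^{\mathbb Q}[\Phi\mid\mathcal F_{t_0}]\le2$.

By independence across nodes, the likelihood ratio $d\mathbb P/d\mathbb Q$ on $\mathcal F_t$ is a product $\mathcal L^\uparrow_t\mathcal L^\downarrow_t$ of a factor for the ancestors of $x$ and a factor for its descendants. The process $1/\mathcal L^\downarrow_t$ is a $\mathbb P$-supermartingale starting at 1. Hence

$$\Psi_0=\frac{\Phi\,\mathcal L^\uparrow_{t_0}}{\mathcal L^\uparrow_\tau\mathcal L^\downarrow_\tau}\qquad\text{satisfies}\qquad\mathbb E\Psi_0\le2\,\mathbb E[1/\mathcal L^\downarrow_{t_0}]\le2 .$$

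Let $\Psi=\mathbb E[\Psi_0\mid\mathcal O]$. Taking logarithms,

$$\frac{S_\tau}{4\rho}=\log\Psi_0+(1-\delta)\tau+\log\mathcal L^\downarrow_\tau+\log\frac{\mathcal L^\uparrow_\tau}{\mathcal L^\uparrow_{t_0}} .$$

We bound the expectation of each term given $\mathcal O$. The first is at most $\log\Psi$, by Jensen's inequality. By Wald's identity $m=r\,\mathbb E[\tau\mid\mathcal O]$, and $(1-\delta)h\le1$, so the second is at most $m/H$. By Lemma A.1(d) and Jensen's inequality, the third is at most $C\log[\Lambda(2+m)]$.

In the fourth term, replace the prior by $D$ at a cost of $\log\Lambda$. The increment in period $t$ then has conditional mean $d_t$, the divergence in Lemma A.2(b), which is independent of $\mathcal O$. By that lemma and the Cauchy–Schwarz and Markov inequalities,

$$\sum_{t>t_0}\mathbb E[d_t\mathbf 1\{\tau\ge t\}\mid\mathcal O]\le\sum_{t>t_0}\frac Ct\min\Big\{1,\sqrt{\frac m{rt}}\Big\}\le C\log(2+m).\qquad∎$$

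The next three proofs use Lemma A.3. For a given accuracy and a number $M$, it supplies an integer $K\le C\log M$ and two events of high probability. On $E_1\in\mathcal O$, any action used at least $K$ times has its value known to that accuracy, with posterior error probability at most $M^{-4}$. On $E_2$, we have $1+W_t\le M^3$ for all $t>t_0$.

We first bound experimentation from above.

**Lemma 7.3:** *For each $\eta$ there are $C,\gamma>0$ such that, if $H\ge\max\{C,\Lambda\}$ and $v_b\le v^*-\eta$, then*

$$Nf_b\le C\Lambda^2\big(\log H+NH^{-1-\gamma}\big).$$

*In particular, $Nf_b\le C\Lambda^2(\log H+R)$ and $f_b\le C\Lambda^2(\log H)/H$.*

*Proof:* Let $\eta'=\eta/(3|A|)$. Some interval $(\lambda-\eta',\lambda+2\eta')$ inside $(v^*-\eta,v^*)$ contains none of the values $v_a$. Call the actions above it *good* and those below it *bad*. The action $b$ is bad.

Use Lemma A.3 with accuracy $\eta'$ and $M=H$, and define stale periods using $\lambda$ and $\eta'$. Lemma A.1(c), applied to a best action, gives an $\mathcal O$-measurable $Y\ge1$ with $\mathbb EY^\kappa\le C$ and $q_t\ge1/(\Lambda Y)$ for all $t$, where $1<\kappa<2$.

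Let $\tau$ be the first $t\ge t_0$ at which $t=T$, or some good action has been used at least $K$ times, or $1+W_{t+1}>H^3$. On $E_1$, a visit in $(t_0,\tau]$ is either among the first $K$ uses of some action or is stale. So on $E_1$,

$$n_\tau\le n_{t_0}+|A|K+\Lambda YS_\tau .$$

Put $y=C\Lambda Y(\log H)^{2/3}\ge1$. Lemma 7.2 shows that on $E_1$,

$$m\le2+|A|K+y\log[\Lambda(2+m)(1+\Psi)]+ym/H .$$

Let $E_3=\{y\le H/4\}\in\mathcal O$. Since $y\log(2+m)\le y\log(4y)+(2+m)/4$, on $E_1\cap E_3$ we obtain

$$m/2\le3+|A|K+y\log[4y\Lambda(1+\Psi)] .$$

Now $Y\log(1+\Psi)\le Y\log Y+1+\Psi$, and $\mathbb E[Y\log Y]\le C$. Also $(\log H)^{2/3}\log\log H\le C\log H$. It follows that

$$\mathbb E[n_\tau;E_1\cap E_3]\le C\Lambda^2\log H .$$

Next consider a period $t>\tau$, on $E_1\cap E_2$. Some good action $a$ has been used at least $K$ times. If $b$ has been too, then $\mathbb Q_t(\tilde v_a-\tilde v_b<\eta')\le2H^{-4}$, and Lemma 7.1(a) rules out $b$ when $H$ is large. So on this event $b$ is used at most $n_\tau+K$ times in all.

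Outside $E_1\cap E_2\cap E_3$ we bound the uses of $b$ by $n_T$. By Lemma A.3, failure of $E_1$ or $E_2$ contributes at most $CNH^{-2}$. The event $E_3$ is independent of $n_T$, and

$$\mathbb P(E_3^c)\le C\big(\Lambda(\log H)^{2/3}/H\big)^\kappa\le C\Lambda^2H^{-1-\gamma},\qquad\gamma=(\kappa-1)/2 .$$

Adding the contributions proves the lemma. ∎

There is a matching lower bound for any action that might turn out to be better than the best one.

**Lemma 7.4:** *For each $\eta$ there are $C,c>0$ such that, if $H\ge\max\{C,\Lambda^4\}$ and $\bar u_b\ge v^*+\eta$, then $Nf_b\ge c\log H$.*

*Proof:* Let $\eta'=\eta/3$ and $\lambda=v^*+\eta'$. Use Lemma A.3 with accuracy $\eta'$ and $M=H$, and define stale periods using $\lambda$ and $\eta'$. By Lemma A.1(b) there is $c_1>0$ such that, for large $H$, we have $q_t\ge H^{-1/2}$ as long as $b$ has been used at most $c_1\log H$ times.

Let $\tau$ be the first $t\ge t_0$ at which $t=\lfloor h\rfloor$, or $b$ has been used more than $c_1\log H$ times, or $1+W_{t+1}>H^3$. On $E_1$, all but $|A|K$ of the visits in $(t_0,\tau]$ are stale, so $n_\tau\le n_{t_0}+|A|K+H^{1/2}S_\tau$. Since $m\le H$ always, Lemma 7.2 gives

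$$r\,\mathbb E\tau=\mathbb Em\le CH^{1/2}(\log H)^2+H\,\mathbb P(E_1^c).$$

As $r\lfloor h\rfloor\ge H-1$, the probability that $\tau=\lfloor h\rfloor$ is at most $1/4$ for large $H$. The same is true of $\mathbb P(E_2^c)$. So with probability at least $1/2$, the agent uses $b$ more than $c_1\log H$ times. ∎

An agent with many visits per lifetime learns what his own action yields, however few visits fall within his horizon.

**Lemma 7.5:** *For each $\eta$ there is $C$ such that, if $N\ge2$ and $v_b\le\underline u_a-\eta$ for some $a$, then $Nf_b\le C\log(N\Lambda)$.*

*Proof:* Use Lemma A.3 with accuracy $\eta/2$ and $M=\max\{N,\Lambda,5/\eta\}$. We know that $\tilde v_a\ge\underline u_a$. So on $E_1$, once $b$ has been used $K$ times, $\mathbb Q_t(\tilde v_a-\tilde v_b<\eta/2)\le M^{-4}$. If $E_2$ also holds, Lemma 7.1(a) then rules out $b$ in all periods after $t_0$. Thus $Nf_b\le2+K+CNM^{-2}$. ∎

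Finally, a strong prior stops experimentation when the number of visits per horizon is bounded.

**Lemma 7.6:** *Suppose $v_{\hat\pi}(x,a)>\underline u_b$ for all $b\ne a$. There are $\zeta>0$ and, for each $\varepsilon\in(0,1/2]$, an $\varepsilon^{-C}$-regular prior that is uniform except at descendants of $x$, with the following property. For every $\xi$ there is $c>0$ such that $f_a\ge1-\xi$ whenever $(H+1)\varepsilon\le c$ and $\pi$ is within $\zeta$ of $\hat\pi$ at all nodes that $\hat\pi$ reaches from $xa$.*

*Proof:* Define conjectured probabilities $\beta$ at the descendants of $x$, including Nature's nodes. After $a$ they agree with $\hat\pi$ and Nature's true probabilities. After each $b\ne a$ they lead with certainty to a terminal node worth $\underline u_b$. Let $\mathcal Y$ be the set of nonterminal nodes that $\beta$ reaches after some action at $x$. Choose $\eta,\zeta>0$ so that $\tilde v_a-\tilde v_b\ge\eta$ for all $b\ne a$ whenever the parameters are within $3\zeta$ of $\beta$ on $\mathcal Y$.

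For $y\in\mathcal Y$, take a continuous function $\varphi_y$ with values in $[0,1]$ that equals 1 within distance $2\zeta$ of $\beta(y)$ and 0 beyond distance $3\zeta$. Let the prior density at $y$ be proportional to $\varepsilon+\varphi_y$, and let it be uniform at all other nodes.

After $n$ observations at $y$, the posterior probability of an error above $3\zeta$ there is at most $\varepsilon/\theta_{y,n}$. Here $\theta_{y,n}$ is the mass that the posterior from a uniform prior would give to the $2\zeta$-ball around $\beta(y)$. For each fixed $n$, $\theta_{y,n}$ has a positive lower bound, since there are finitely many possible samples.

If $y\in\mathcal Y$ follows $a$, this ball contains the $\zeta$-ball around the truth. Lemma A.1(a), applied to each coordinate at the single node $y$, then gives $\mathbb P(\theta_{y,n}<1/2)\le Ce^{-cn}$. So there is an event of probability at least $1-\xi/4$ on which all these $\theta_{y,n}$ exceed a positive constant. On this event, as long as the agent has used no action other than $a$,

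$$\mathbb Q_t(\tilde v_a-\tilde v_b<\eta)\le C\varepsilon\qquad\text{for all }b\ne a. \tag{7.2}$$

Let $t_1=(\xi/4)\min\{T,1/r\}$. With probability at least $1-\xi/4$ there is no visit in the periods $t\le t_1$. By the maximal inequality for the reverse martingale $n_t/t$, with probability at least $1-\xi/4$ we have $n_t\le4rt/\xi$ for all $t$. In that case Lemma A.2(a) gives $W_t\le C(H+1)$ for all $t>t_1$.

Suppose all three events occur and $(H+1)\varepsilon$ is small enough. Induction on $t$, using (7.2) and Lemma 7.1(a), shows that $a_t=a$ for every $t>t_1$. The earlier periods are at most a fraction $\xi/4$ of the agent's life. ∎

We now return to the whole game, writing $N_x$ and $H_x$ for the numbers of visits to $x$. If $F(\pi)$ and $\pi$ agree at $x$, then $N_{xb}$ is the average over types of $N_xf_b$.

Given a reference profile, call an action $b$ at a decision node $x$ *hopeless* if it has probability zero and $\bar u(x,b)\le\max_av(x,a)$. Call a node *live* if no hopeless action lies on the path to it.

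Both proofs use the following observation. For a given $c>0$, if $L_{k-1}$ is large enough, then

$$j+1<k\ \text{ and }\ H_x\ge cL_j\qquad\text{imply}\qquad\log H_x\ge\tfrac12\ell_{j+1}(T). \tag{7.3}$$

Indeed, $L_{j+1}\ge1$ gives $R\le\ell_{j+1}(T)$. So $H_x\ge c\,\ell_j(T)/\log(1+\ell_j(T))$, and $\ell_j(T)\ge L_{k-1}$ is large.

*Proof of Theorem 6.2:* Pass to a subsequence along which $\pi^n\to\pi$. Use $\pi$ to define depth and live nodes, and use $\pi^n$ to compute visits. We claim that for large $n$, a live node $x$ of depth $j$ satisfies

$$N_x\ge c\,\ell_j(T)\ \text{ if }j<k,\qquad N_x\ge c\log L_{k-1}\ \text{ if }j=k .$$

The claim holds at the root, where $N_x=T$. It is preserved, with a smaller $c$, along moves of Nature and along actions with positive probability under $\pi$.

Now let $x$ be live with depth $j<k$, and let $b$ have probability zero without being hopeless. Then $H_x\ge cL_j\ge cL_{k-1}$, which eventually exceeds $\Lambda_n^4$ and any constant. Also $\bar u(x,b)$ eventually exceeds $\max_av_{\pi^n}(x,a)$ by a fixed amount. Lemma 7.4 gives $N_{xb}\ge c\log H_x$. This proves the claim at $xb$, directly if $j+1=k$ and by (7.3) otherwise.

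At a live decision node of depth less than $k$, we have $\Lambda_n^2(\log H_x)/H_x\to0$. So Lemma 7.3 shows that $\pi$ satisfies condition (a) of Definition 4.1 there. At a live decision node of depth $k$, we have $\log(N_x\Lambda_n)/N_x\to0$. So Lemma 7.5 gives condition (b).

Finally, after each hopeless action at a live node, replace $\pi$ by a subgame-perfect profile. This changes neither the outcome, nor the depths of live nodes, nor the values at live nodes of actions that are not hopeless. It preserves (a) and (b) at live nodes, since a hopeless action is unprofitable whatever follows it. Every other node lies in a replaced subgame, where play is optimal. The new profile is therefore $k$-confirmed. ∎

*Proof of Theorem 6.3:* Use $\hat\pi$ to define depth and live nodes. Let $\mathcal N$ be the set of live decision nodes of depth at most $k$. Let $\Pi$ be the compact convex set of profiles within $\xi$ of $\hat\pi$ at every node of $\mathcal N$.

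Consider $x\in\mathcal N$ of depth less than $k$. After an action that is not hopeless, $\hat\pi$ reaches only live nodes of depth at most $k$. After a hopeless action, strictness makes every terminal payoff lower than the mover's equilibrium payoff at $x$. So we can fix $\eta>0$ and $\xi\le1/2$ such that, for every profile in $\Pi$ and every such $x$:

- the action prescribed by $\hat\pi$ is better than every other action by at least $\eta$;
- for every other action $b$ that is not hopeless, $\bar u(x,b)$ exceeds the best value at $x$ by at least $\eta$.

We also take $\xi$ smaller than each $\zeta$ that Lemma 7.6 provides at the depth-$k$ nodes of $\mathcal N$.

A type of player $i$ selects an action $a_x$ in the support of $\hat\pi$ at each of his depth-$k$ nodes $x\in\mathcal N$. Its share is $\prod_x\hat\pi(x,a_x)$. At the descendants of each such $x$, its prior is the one given by Lemma 7.6 for $a_x$, with $\varepsilon$ chosen below. Elsewhere its prior is uniform. Since the game is simple, a descendant of one of his nodes is never relevant to another of his nodes. So this prescription is consistent, and Lemmas 7.3 and 7.4 apply with $\Lambda=1$ at nodes of depth less than $k$.

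Project $F$ onto $\Pi$, node by node, and let $\pi$ be a fixed point of the projected map. We show by induction down the tree that the projection has no effect at $\pi$, and that each live node $x$ of depth $j$ satisfies

$$N_x\ge c\,\ell_j(T)\ \text{ if }j<k,\qquad N_x\le C(\ell_j(T)+R)\ \text{ if }j\le k, \tag{7.4}$$

with constants that do not depend on $\varepsilon$. These bounds hold at the root. They are preserved along moves of Nature and along actions used by $\hat\pi$, because $\hat\pi$ is pure at depths less than $k$ and $\xi\le1/2$.

Suppose $x\in\mathcal N$ has depth $j<k$. Then $H_x\ge cL_j\ge cL_{k-1}$. By Lemma 7.3, $F(\pi)$ gives probability at most $C(\log H_x)/H_x$ to deviations from $\hat\pi$ at $x$. This is below $\xi$ when $L_{k-1}$ is large, so $F(\pi)$ and $\pi$ agree at $x$. For a deviation $b$, Lemma 7.3 then gives

$$N_{xb}\le C(\log N_x+R)\le C(\ell_{j+1}(T)+R).$$

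If $b$ is not hopeless and $j+1<k$, Lemma 7.4 and (7.3) give $N_{xb}\ge c\,\ell_{j+1}(T)$. This establishes (7.4).

Suppose $x\in\mathcal N$ has depth $k$. By (7.4), $H_x\le C(L_k+1)\le C(B+1)$. Choose $\varepsilon=c/B$ with $c$ small. By Lemma 7.6, each type plays its action $a_x$ with frequency at least $1-\xi$. So $F(\pi)$ is within $\xi$ of $\hat\pi$ at $x$, and again the projection has no effect.

There is no constraint at nodes outside $\mathcal N$, so $\pi$ is a steady state. The priors are $B^C$-regular. At nodes of depth zero $H_x\ge ch$, so play leaves the path of $\hat\pi$ with probability at most $C(\log h)/h$. ∎

## 8. The Economics of Deep Superstitions

◆ *Bad Luck*

When the best action has a random payoff, some agents abandon it for good, as in Rothschild [1974]. They send traffic off the path for the rest of their lives. This is why Fudenberg and Levine [2006] restricted their theorem to nearly pure equilibria. They noted that the restriction on the path could be lifted if the share of such agents vanished faster than $(1-\delta)^2$.

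A slower rate is enough, since all that matters is that these agents generate boundedly many visits per horizon. Taking $r=1$ and $T\to\infty$ in Lemma 7.3 bounds the frequency of an inferior action by $C(1-\delta)^{1+\gamma}$ for a fixed regular prior. Theorem 6.3 with $k=1$ covers the original order of limits, because $L_1\to0$ when $T\to\infty$ at a fixed $\delta<1$.

◆ *Conviction and Depth*

A lawgiver who relies on a superstition can try to make people believe it more firmly, or can arrange that more deviations are needed to put it to the test. Theorem 6.5 compares the two methods for agents who do not discount. Firmer belief changes the number at the top of the tower. An additional required deviation raises the tower by one exponential.

Only the agents at the last level need to be convinced. In the proof of Theorem 6.3, everyone who moves closer to the path has a uniform prior about the relevant nodes and learns the correct best response.

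◆ *Model Details*

We use independence across nodes to separate an agent's problems at different nodes, and again in Lemma 7.1. The comparison with Dirichlet densities controls how an agent estimates the frequency of a rare event. We make no claim for priors without these properties.

The restriction to simple games cannot just be dropped. Fudenberg and He [2026b], adapting an example of Li and Pan [2026], show that when a player moves twice, a limit outcome need not even be subgame-confirmed. Finally, our results concern steady states, and do not address convergence to them from other initial conditions.

## 9. Conclusion

In generic simple games with regular priors, the relative rate of patience and longevity affects the set of stable outcomes only through the order $k$. Learning enforces optimal play up to $k-1$ deviations from the path, wherever that play could matter for the outcome, and self-confirming play one step further. No more than this is implied about outcomes.

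Much of the work on learning and evolution in extensive forms imposes the amount of off-path play, through experimentation requirements in Fudenberg and Kreps [1995] or mutations in Nöldeke and Samuelson [1993] and Hart [2002]. Clark, Fudenberg and He [2022] obtain backward induction when agents see their opponents' entire strategies. Here, as in Fudenberg and Levine [1993b], off-path information comes only from the agents' own optimal choices.

The closest results concern the two ends of the hierarchy. For the limit in which $T\to\infty$ first, Fudenberg and Levine [2006] prove sufficiency for nearly pure subgame-confirmed equilibria. Li and Pan [2026], as described by Fudenberg and He [2026b], prove the converse under independence and regularity conditions. Fudenberg and He [2026a] show that limits are Nash at every rate. Fudenberg and He [2026b] obtain the backward induction outcome when $R$ is bounded, with geometric lifetimes, and give the example mentioned in the introduction. Their two papers allow correlated priors, which ours does not. What the present paper adds is the exact stable set at every rate, the levels between the two ends with their thresholds, and the tower bounds.

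The proofs also owe several ideas to earlier work. The construction of a fixed point near a target equilibrium using strong priors, and the option-value reasoning behind Lemma 7.1(a), come from Fudenberg and Levine [2006]. Fudenberg and He [2026a] use priors comparable to Dirichlet priors, and bound true losses by first bounding subjective ones. Fudenberg and He [2026b] count visits within a horizon, and fill in rarely reached subgames by backward induction. Logarithmic experimentation goes back to Lai and Robbins [1985]. For Bayesian-optimal policies with a move in every period, see Lattimore [2016] on two Gaussian arms and Fudenberg and He [2026b] on senders in signaling games. The supermartingale in Lemma 7.2 is a discounted version of the lemma of Khas'minskii [1959]. The use of the reciprocal of a posterior probability in Lemma 7.3 follows the analysis of Thompson sampling by Agrawal and Goyal [2013].

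## Appendix A: Statistical Lemmas

We use the notation of Section 7. Part (a) of the first lemma is a form of the theorem of Diaconis and Freedman [1990]. The lemma holds for any finite tree following $a$ and any payoffs in $[0,1]$.

**Lemma A.1:** *Let $\mu_n$ be the posterior after $n$ uses of action $a$. For each $\eta$ there are $C,c>0$ and $\kappa\in(1,2)$ such that:*

*(a) $\mathbb E\,\mu_n(|\tilde v_a-v_a|>\eta)\le C\Lambda e^{-cn}$.*

*(b) $\mu_n(\tilde v_a\ge\bar u_a-\eta)\ge\Lambda^{-1}e^{-C(n+1)}$ for every sample.*

*(c) There is an $\mathcal O$-measurable $Y\ge1$ with $\mathbb EY^\kappa\le C$ such that $\mu_n(\tilde v_a\ge v_a-\eta)\ge1/(\Lambda Y)$ for all $n$.*

*(d) The true probability of any sequence of $n$ outcomes of $a$ is at most $\Lambda(n+2)^C$ times its prior probability.*

*Proof:* It is enough to treat the prior $D$. Let $p_a$, $\tilde p$ and $\hat p$ be the true, unknown and empirical distributions over the terminal nodes following $a$, and let $\hat v$ be the sample mean payoff. For $n=0$ take $\hat p=p_a$. Write $\mathrm{KL}$ for Kullback–Leibler divergence. The posterior is proportional to $e^{-n\mathrm{KL}(\hat p\|\tilde p)}dD$, a measure of total mass at most one.

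For any distribution $p$, let $\mathcal B(p,\varepsilon)=\{\tilde p:\tilde p\ge(1-\varepsilon)p\}$. Mean payoffs on this set are within $\varepsilon$ of the mean under $p$. Let $\beta$ be action probabilities that induce $p$, and let $\theta$ be $\varepsilon$ divided by the length of the game. All probabilities of the form $(1-\theta)\beta+\theta\beta'$ induce elements of $\mathcal B(p,\varepsilon)$. The Dirichlet densities are monomials with nonnegative exponents, so a change of variables to $\beta'$ gives $D(\mathcal B(p,\varepsilon))\ge\theta^C$. Hence

$$\int_{\mathcal B(p,\varepsilon)}e^{-n\mathrm{KL}(\hat p\|\tilde p)}dD\ \ge\ c\,\varepsilon^C(1-\varepsilon)^ne^{-n\mathrm{KL}(\hat p\|p)} . \tag{A.1}$$

The right side is also a lower bound for $\mu_n(\mathcal B(p,\varepsilon))$.

For (d), take $p=p_a$ and $\varepsilon=1/(n+2)$. For (b), take $\varepsilon=\eta/2$, and let $p$ put mass $1-\eta/2$ on a best terminal node and spread the rest uniformly. Then $\mathrm{KL}(\hat p\|p)\le\log(2|Z|/\eta)$.

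For (a), Pinsker's inequality gives $\mathrm{KL}(\hat p\|\tilde p)\ge\eta^2/2$ whenever $|\tilde v_a-\hat v|>\eta/2$. Bound the normalizing constant by (A.1), with $p=\hat p$ and $-\log(1-\varepsilon)=\eta^2/4$. This yields

$$\mu_n(|\tilde v_a-\hat v|>\eta/2)\le Ce^{-n\eta^2/4}. \tag{A.2}$$

Hoeffding's inequality for $\hat v$ completes the proof of (a).

For (c), let $Y_n=1/\mu_n(\tilde v_a\ge v_a-\eta)$ and $Y=\sup_nY_n$. If $|\hat v-v_a|\le\eta/2$, then $Y_n\le C$, by (A.2) for large $n$ and by (b) for the remaining $n$.

Otherwise $z=\mathrm{KL}(\hat p\|p_a)\ge\eta^2/2$. Apply (A.1) with $p=(1-\eta/2)p_a+(\eta/2)\hat p$ and $-\log(1-\varepsilon)=\eta^3/8\le\eta z/4$. On $\mathcal B(p,\varepsilon)$ we have $\tilde v_a\ge v_a-\eta$. By convexity $\mathrm{KL}(\hat p\|p)\le(1-\eta/2)z$. Thus $Y_n\le Ce^{n(1-\eta/4)z}$.

There are at most $(n+1)^{|Z|}$ empirical distributions, and one at divergence $z$ has probability at most $e^{-nz}$. With $\kappa=1+\eta/4$ we conclude that

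$$\mathbb EY^\kappa\le C+C\sum_n(n+1)^{|Z|}e^{-n\eta^4/32}<\infty.\qquad∎$$

**Lemma A.2:** *(a) $W_t\le C\Lambda h(n_{t-1}+1)/t$. The factor $\Lambda$ can be dropped if the prior is uniform at the ancestors of $x$.*

*(b) Let $d_t$ be the divergence $\mathrm{KL}$ of the true law of the period-$t$ moves at the ancestors of $x$ from the law predicted by $D$ given $\mathcal F_{t-1}$. Then $\mathbb Ed_t^2\le C/t^2$.*

*Proof:* (a) Let $y_0,\dots,y_l=x$ be the path to $x$. Suppose $x$ is reached in period $t$, and let $m_j\ge1$ be the number of visits to $y_j$ through that period. Under $D$, the posterior mean probability of the step from $y_j$ to $y_{j+1}$ is at most $(1+\bar\alpha)m_{j+1}/m_j$. The product telescopes, with $m_0=t$ and $m_l=n_{t-1}+1$. Finally, $W_t$ is at most $h$ times the posterior mean probability of reaching $x$.

(b) By the chain rule, $d_t=\sum_yr_\pi(y)\mathrm{KL}(p_y\|p'_y)$. The sum is over the ancestors of $x$, and $p_y$ and $p'_y$ are the true and predicted action probabilities at $y$. Suppose $y$ has been visited $n$ times and action $a$ has been seen $s_a$ times. Bounding divergence by the $\chi^2$ distance,

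$$\mathrm{KL}(p_y\|p'_y)\le\sum_a\frac{(p_y(a)-p'_y(a))^2}{p'_y(a)}\le\frac C{n+1}\sum_a\frac{(s_a-np_y(a))^2+1}{s_a+1}.$$

A binomial variable $s$ with mean $\nu$ satisfies $\mathbb E(s-\nu)^8\le C(1+\nu)^4$, and $\mathbb E(s+1)^{-j}\le C(1+\nu)^{-j}$ for $j\le4$. So by Cauchy–Schwarz the last sum has a bounded second moment given $n$. The count $n$ is itself binomial with mean $(t-1)r_\pi(y)$. Hence the term for $y$ in $d_t$ has second moment at most $Cr_\pi(y)^2/(1+(t-1)r_\pi(y))^2\le C/t^2$. ∎

**Lemma A.3:** *Let $N\ge2$ and $M\ge\max\{H,\Lambda,2\}$. For each accuracy $\eta$ there is an integer $K\le C\log M$ such that the events*

$$E_1=\{\mu_n(|\tilde v_a-v_a|>\eta)\le M^{-4}\text{ for every action }a\text{ and all }n\ge K\},$$

$$E_2=\{1+W_t\le M^3\text{ for all }t_0<t\le T\}$$

*satisfy $\mathbb P(E_1^c\cup E_2^c)\le CM^{-2}$ and $\mathbb E[n_T;E_1^c\cup E_2^c]\le CNM^{-2}$.*

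*Proof:* By Lemma A.1(a) and Markov's inequality, $\mathbb P(E_1^c)\le CM^5e^{-cK}$, which is at most $M^{-2}$ for a suitable $K$. The event $E_1$ belongs to $\mathcal O$, so it is independent of $n_T$.

Let $X=\max_{t_0\le t\le T}n_t/(rt)$. Since $n_t/t$ is a reverse martingale and $1\le rt_0\le2$, Doob's inequality gives $\mathbb EX^4\le C$. By Lemma A.2(a), $W_t\le CM^2(X+1)$ for $t>t_0$. So $E_2$ can fail only if $X+1>cM$. Both estimates follow, because $n_T\le NX$. ∎

## Appendix B: Generic Games

*Proof of Lemma 4.3:* Let $\mathcal C_0(y)$ be the set of 0-confirmed outcomes of the subgame at $y$. It contains the subgame-perfect outcomes, so it is nonempty. At a node of Nature, it consists of the mixtures, with Nature's weights, of elements of the sets $\mathcal C_0(ya)$. At a decision node, it consists of all mixtures of elements $\nu_a\in\mathcal C_0(ya)$ that give the mover at least $\max_{b\ne a}\underline u(y,b)$. By induction, $\mathcal C_0(y)$ is compact and convex. In particular, the extreme payoffs in the definition of $V$ are attained.

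The elements of $V(x,a)$ are semialgebraic, hence measurable, functions of the payoffs. Add a constant to the payoffs of the mover at $x$ at all terminal nodes following $a$. Since he does not move again, this translates $V(x,a)$ and leaves $V(x,b)$ unchanged. The two sets meet for only finitely many values of the constant. By Fubini's theorem, almost all payoffs are generic.

Now let the game be generic. We claim that the outcomes of strictly 0-confirmed profiles are dense in $\mathcal C_0(y)$. The proof is by backward induction, and the step at a node of Nature is immediate. At a decision node, consider a component $\nu_a$ of a mixture as above. The mover's highest payoff on $\mathcal C_0(ya)$ is at least $\max_{b\ne a}\underline u(y,b)$, and by genericity it is strictly higher. Mixing $\nu_a$ with a little of the maximizer makes his inequalities strict. By the induction hypothesis, the result can be approximated by a strictly 0-confirmed outcome of the subgame at $ya$. This proves the claim.

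Let $\pi$ be $k$-confirmed with $k\ge1$. If it mixed at some decision node of depth less than $k$, we could choose such a node with no other after it. The players' moves along the paths following the actions used there would be pure. Two of these actions would then have a common value in $V(x,a)\cap V(x,b)$, which is impossible. So $\pi$ is pure at depths less than $k$, and $\mathcal C_k$ is finite.

Consider a decision node $x$ of depth $j<k$, where $\pi$ plays $a$, and let $b\ne a$. Since $v_\pi(x,a)\in V(x,a)$, it differs from $\bar u(x,b)$. If $j<k-1$, then $v_\pi(x,b)\in V(x,b)$, so inequality (a) is strict.

If $j=k-1$, then play after $b$ is 0-confirmed. So $v_\pi(x,a)$ is at least the mover's lowest payoff on $\mathcal C_0(xb)$, and by genericity it is strictly higher. By the claim, we can replace play after $b$ by a strictly 0-confirmed profile that gives him less than $v_\pi(x,a)$. These replacements do not change the outcome or the other comparisons at depths less than $k$, and every node of depth $k$ lies in a replaced subgame. The resulting profile is strictly $k$-confirmed. ∎

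## References

Agrawal, S. and N. Goyal [2013]: "Further Optimal Regret Bounds for Thompson Sampling," *Proceedings of AISTATS*, 99–107.

Clark, D., D. Fudenberg and K. He [2022]: "Observability, Dominance, and Induction in Learning Models," arXiv:2201.00776.

Diaconis, P. and D. Freedman [1990]: "On the Uniform Consistency of Bayes Estimates for Multinomial Probabilities," *Annals of Statistics* **18**, 1317–1327.

Fudenberg, D. and K. He [2026a]: "Patient Learning in Endogenous Environments," arXiv:2611.37896.

Fudenberg, D. and K. He [2026b]: "Off-Path Experimentation and Equilibrium Selection," arXiv:2612.39646.

Fudenberg, D. and D. M. Kreps [1995]: "Learning in Extensive-Form Games I: Self-Confirming Equilibria," *Games and Economic Behavior* **8**, 20–55.

Fudenberg, D. and D. K. Levine [1993a]: "Self-Confirming Equilibrium," *Econometrica* **61**, 523–545.

Fudenberg, D. and D. K. Levine [1993b]: "Steady State Learning and Nash Equilibrium," *Econometrica* **61**, 547–573.

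Fudenberg, D. and D. K. Levine [2006]: "Superstition and Rational Learning," *American Economic Review* **96**, 630–651.

Hart, S. [2002]: "Evolutionary Dynamics and Backward Induction," *Games and Economic Behavior* **41**, 227–264.

Kalai, E. and A. Neme [1992]: "The Strength of a Little Perfection," *International Journal of Game Theory* **20**, 335–355.

Khas'minskii, R. Z. [1959]: "On Positive Solutions of the Equation $\mathfrak Au+Vu=0$," *Theory of Probability and Its Applications* **4**, 309–318.

Lai, T. L. and H. Robbins [1985]: "Asymptotically Efficient Adaptive Allocation Rules," *Advances in Applied Mathematics* **6**, 4–22.

Lattimore, T. [2016]: "Regret Analysis of the Finite-Horizon Gittins Index Strategy for Multi-Armed Bandits," arXiv:1511.06014.

Li and Pan [2026]: cited as described in Fudenberg and He [2026b], Sections 1 and 3.2.

Nöldeke, G. and L. Samuelson [1993]: "An Evolutionary Analysis of Backward and Forward Induction," *Games and Economic Behavior* **5**, 425–454.

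Rothschild, M. [1974]: "A Two-Armed Bandit Theory of Market Pricing," *Journal of Economic Theory* **9**, 185–202.
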